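# A Short Proof of the Characterization of Linkage-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering algorithms can disagree sharply on the same data, so it helps to know which input-output properties single out each family. Ackerman, Ben-David and Loker characterized the linkage-based clustering functions as those that are hierarchical, local and outer consistent and satisfy extended richness. Their proof orders pairs of clusters, excludes cycles, and embeds the order in the reals.

We replace that construction by a formula. Place two extra points far from a pair of clusters. The linkage of the pair is the supremum of the gaps at which the two points are merged before the two clusters are. Each required property then follows in a few lines.

We also settle the role of ties, which the original paper assumes away. Read literally, its statement is true but vacuous. Our argument applies equally to inputs with distinct distances, where the characterized class contains single, average and complete linkage.

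## 1 Introduction

Anyone who clusters data must first pick an algorithm, and that choice can decide the outcome. A characterization of a family of algorithms tells the user what the choice commits them to. For linkage-based algorithms, such a characterization was given by Ackerman, Ben-David and Loker [1, Theorem 13].

The hard direction must produce a numerical linkage function from a function $F$ that only outputs partitions. In [1] the numbers come from an abstract embedding of a partial order. One must first prove that the order has no cycles, and afterwards that the resulting numbers are monotonic and unbounded.

In this paper we let $F$ supply the numbers. Two points at distance $t$, placed far from the data, act as a *ruler*, and we measure a pair of clusters by the rulers that $F$ merges before it. Outer consistency makes this measurement monotonic, extended richness makes it unbounded, and locality shows that $F$ merges a pair of least measure. No cycle argument, transitive closure, embedding theorem, countability assumption or scale invariance is needed. In the converse direction, one induction gives both locality and outer consistency.

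Ties need some care. Section 6 proves the characterization with ties, if there are any, broken consistently. It does so both for the inputs of [1] and for inputs with distinct distances. Section 7 obtains the statement under the exact conventions of [1], which forbid ties. That last step is vacuous, because no clustering function has all four properties once repeated distances are allowed. The proof in Section 6 makes no use of this fact. The appendix shows that on inputs with distinct distances, forbidding ties makes the theorem false.

## 2 Previous Work

The framework descends from Kleinberg's impossibility theorem [5]. Bosagh Zadeh and Ben-David [3] and Carlsson and Mémoli [4] characterized single linkage. The closest work to ours is [1]. Ackerman and Ben-David [2] later proved a counterpart for functions that output dendrograms. To our knowledge it follows the same order-theoretic plan, and no other proof of the theorem of [1] has appeared.

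Several of our ingredients have precedents. Measuring against a one-parameter family is the idea of Wold's construction of a utility function [8], and two-point spaces fix the scale in [4]. Our condition on ties is a form of Samuelson's weak axiom of revealed preference [7]. Lemma 14 uses a device from the proof of [1, Lemma 17], and Section 6.2 condenses the arguments of [1, Lemmas 24–27]. Kuroda et al. [6] note that a method with binary output cannot be permutation invariant. Proposition 17 is a related obstruction for the weaker invariance used in [1]. We assume no result from these papers.

## 3 Preliminaries and Notation

A *domain* $(X,d)$ is a nonempty finite set with a *distance function*, that is, a symmetric map $d:X\times X\to[0,\infty)$ vanishing on the diagonal. Subsets carry the restricted distances, and we omit $d$ when it is clear. A *$k$-clustering* is a partition into $k$ nonempty clusters. Two clusterings are *isomorphic* if an isometry between their domains carries one to the other.

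Sections 3–6 can be read in either of two settings.

- In the *unrestricted* setting, which is that of [1], all distance functions are allowed.
- In the *generic* setting, a distance function must give different values to different two-point subsets.

Domains are *compatible* if they are disjoint and, in the generic setting, no two of them share a distance between distinct points. A statement holds when compatible domains are *far apart* if it holds for every common extension in which all distances between different domains are large enough. Such extensions exist in both settings.

Given a clustering $\mathcal C$ of $(X,d)$, a distance function $d'$ is a *$\mathcal C$-stretch* of $d$ if $d'\ge d$ everywhere and $d'=d$ inside each cluster.

**Definition 1 (Clustering function)** A clustering function $F$ assigns a $k$-clustering $F(X,d,k)$ to each domain $(X,d)$ and each $1\le k\le |X|$. It must be *representation independent* (isometric domains receive isomorphic $k$-clusterings) and *scale invariant* (multiplying $d$ by a positive constant changes no output).

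We will use the following observation twice. Join two domains, each with at least two points, by distances that are distinct and exceed all the inner distances. The result is *rigid*: its only self-isometry is the identity. Indeed, an isometry preserves each joining edge, and every point is the common end of two such edges. On a rigid input, representation independence says that $F$ commutes with every renaming of the points.

## 4 Defining Linkage-Based Clustering

A *pair* $p=(A,B,d)$ is a 2-clustering $\{A,B\}$ of a domain $(A\cup B,d)$. A *stretch* of $p$ is a pair $(A,B,d')$ in which $d'$ is an $\{A,B\}$-stretch of $d$. In particular, $p$ is a stretch of itself.

**Definition 2 (Linkage function)** A linkage function is a map $\ell$ from pairs to $[0,\infty)$ such that:

1. isomorphic pairs have the same value;
2. $\ell(p')\ge\ell(p)$ whenever $p'$ is a stretch of $p$;
3. for compatible domains $A,B$ and any $r$ in the range of $\ell$, some common extension $d$ has $\ell(A,B,d)>r$.

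Say that $F$ *prefers* $p$ to $q$ if they are different pairs of clusters of some $F(X,d,k+1)$, and merging $p$ gives $F(X,d,k)$. The two pairs may share a cluster. A *reversal* occurs if $F$ prefers $p$ to $q$ and also prefers some stretch $q'$ of $q$ to $p$.

**Definition 3 (Linkage-based clustering function)** $F$ is linkage-based if there is a linkage function $\ell$ such that:

- (a) for $1\le k<|X|$, the clustering $F(X,d,k)$ arises from $F(X,d,k+1)$ by merging a pair that minimizes $\ell$;
- (b) ties are broken consistently: no reversal has $\ell(p)=\ell(q)=\ell(q')$.

If no ties occur, as is assumed in [1], then (b) says nothing and (a) is the definition given there. We return to that assumption, and to the convention that $\ell$ has countable range, in Section 7.

The standard examples are single, average and complete linkage, which take the minimum, mean and maximum of $d$ on $A\times B$. In the generic setting each satisfies Definition 3 if ties go to the pair joined by the shortest edge.

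## 5 Properties of Clustering Functions

The four properties are those of [1].

**Definition 4 (Hierarchical)** For $k\le k'$, each cluster of $F(X,d,k')$ lies inside a cluster of $F(X,d,k)$. Equivalently, each $F(X,d,k)$ with $k<|X|$ arises from $F(X,d,k+1)$ by merging two clusters.

**Definition 5 (Locality)** If $\emptyset\ne\mathcal C\subseteq F(X,d,k)$, then $F(\bigcup\mathcal C,d,|\mathcal C|)=\mathcal C$.

**Definition 6 (Outer consistency)** If $d'$ is an $F(X,d,k)$-stretch of $d$, then $F(X,d',k)=F(X,d,k)$.

**Definition 7 (Extended richness)** Any compatible domains $X_1,\dots,X_n$ have a common extension $d$ with $F(\bigcup_i X_i,d,n)=\{X_1,\dots,X_n\}$.

## 6 Main Result

**Theorem 8** *In either setting, the linkage-based clustering functions are exactly those that are hierarchical, local and outer consistent and satisfy extended richness.*

Each direction has its own subsection.

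### 6.1 The four properties imply that the function is linkage-based

Let $F$ have the four properties. For $t>0$, the *ruler* $R_t$ consists of two new points $x,y$ at distance $t$. Call $t$ *admissible* for a domain $X$ if $X$ and $R_t$ are compatible. This excludes only finitely many values of $t$, and none in the unrestricted setting.

For admissible $t$, extended richness gives a distance function on $X\cup R_t$ whose 2-clustering is $\{X,R_t\}$. For $j\ge2$ its $j$-clustering refines $\{X,R_t\}$, so by outer consistency it is unchanged when the distances between $X$ and $R_t$ grow. Thus $F$ outputs one fixed $j$-clustering when $X$ and $R_t$ are far apart. We denote it by $F(X+R_t,j)$.

**Lemma 9** *For $1\le k<|X|$, the clustering $F(X+R_t,k+2)$ is either*
$$F(X,k+1)\cup\{R_t\}\qquad\text{or}\qquad F(X,k)\cup\{\{x\},\{y\}\}.$$

**Proof:** It refines $\{X,R_t\}$. The ruler accounts for one or two of its clusters, and locality identifies the others. ■

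**Definition 10 (The ruler linkage)** For a pair $p=(A,B,d)$, let $L(p)$ be the set of $t$ admissible for $A\cup B$ such that
$$F((A\cup B)+R_t,\,3)=\{A,B,R_t\}.$$
Put $\ell_F(p)=\sup L(p)$, where $\sup\emptyset=0$.

For single, average and complete linkage, successive merge values never decrease. So in those cases the formula returns the usual linkage of any two clusters that appear together in an output.

**Lemma 11** *The value $\ell_F(p)$ is finite, and $L(p)$ contains every admissible $t<\ell_F(p)$.*

**Proof:** We may assume $L(p)\ne\emptyset$, so that $F(A\cup B,2)=\{A,B\}$ by locality. By Lemma 9 with $k=1$, an admissible $t$ lies outside $L(p)$ exactly when
$$F((A\cup B)+R_t,\,3)=\{A\cup B,\{x\},\{y\}\}.$$
By outer consistency, this equation passes from $t$ to every larger admissible value. It holds for some $t$, by extended richness for the domains $A\cup B,\{x\},\{y\}$ followed by outer consistency. Both claims follow. ■

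**Lemma 12** *The map $\ell_F$ is a linkage function.*

**Proof:** We check the conditions of Definition 2.

1. The large distances between $A\cup B$ and $R_t$ can be chosen to make the input rigid. Hence $L(p)$ does not depend on the names of the points, including those of the ruler.
2. Let $p'$ be a stretch of $p$. By outer consistency, each $t\in L(p)$ that is admissible for the domain of $p'$ lies in $L(p')$. By Lemma 11 this covers all but finitely many $t\in(0,\ell_F(p))$, so $\ell_F(p')\ge\ell_F(p)$.
3. Given $A,B$ and any real $r\ge0$, choose $t>r$ with $A,B,R_t$ compatible. Extended richness gives an extension $d$ with 3-clustering $\{A,B,R_t\}$. By outer consistency $t\in L(A,B,d)$, so $\ell_F(A,B,d)>r$. ■

**Lemma 13** *If $F$ prefers $p$ to $q$, then $\ell_F(p)\le\ell_F(q)$.*

**Proof:** Let $p=(A,B,d)$ and $q=(C,D,d)$, where $A,B,C,D\in F(X,k+1)$ and $A\cup B\in F(X,k)$. Take any $t<\ell_F(p)$ admissible for $X$. Then $t\in L(p)$ by Lemma 11.

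In the second case of Lemma 9, locality applied to the clusters $A\cup B,\{x\},\{y\}$ would give $t\notin L(p)$. So the first case holds, and locality applied to $C,D,R_t$ gives $t\in L(q)$. Taking the supremum over $t$ proves the lemma. ■

This establishes condition (a). The next lemma is needed only for ties.

**Lemma 14** *$F$ has no reversal.*

**Proof:** Suppose that $F$ prefers $(A,B)$ to $(C,D)$ under $d$, and $(C,D)$ to $(A,B)$ under $d'$. Here $d'=d$ on $A\cup B$, and on $C\cup D$ the function $d'$ is a $\{C,D\}$-stretch of $d$. Let $\mathcal P=\{A,B,C,D\}$, $Y=\bigcup\mathcal P$ and $m=|\mathcal P|-1$. By locality, $F(Y,d,m)$ is $\mathcal P$ with $A,B$ merged, while $F(Y,d',m)$ is $\mathcal P$ with $C,D$ merged.

Let $d''$ agree with $d'$ inside $A\cup B$ and inside $C\cup D$. Elsewhere on $Y$, give it distinct values larger than all values of $d$ and $d'$. Then $d''$ is a stretch of $d$ for the first clustering and of $d'$ for the second. By outer consistency $F(Y,d'',m)$ equals both, a contradiction. ■

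### 6.2 Every linkage-based function has the four properties

Let $F$ be linkage-based, with linkage function $\ell$. It is hierarchical by (a). It also has no reversal, since a reversal would give
$$\ell(p)\le\ell(q)\le\ell(q')\le\ell(p),$$
contrary to (b).

**Lemma 15** *$F$ is local and outer consistent.*

**Proof:** Let $\emptyset\ne\mathcal C\subseteq F(X,d,k)$ and $Y=\bigcup\mathcal C$, and let $d'$ be a $\mathcal C$-stretch of $d|_Y$. We show that $F(Y,d',|\mathcal C|)=\mathcal C$. Locality is the case $d'=d|_Y$, and outer consistency is the case $Y=X$.

Follow the run of $F$ on $(X,d)$ from singletons down to $k$ clusters. Each merge takes place either outside $Y$ or inside a member of $\mathcal C$, and the merges of the second kind build $\mathcal C$. We claim that the run on $(Y,d')$ begins with these same merges, in the same order.

Suppose the two runs agree on $Y$ so far, and let $p$ be the next merge of the second kind. It lies inside a member of $\mathcal C$, so it is the same pair under $d$ and $d'$. If the run on $(Y,d')$ next merged a different pair $q'$, then $F$ would prefer $q'$ to $p$. But the two clusters of $q'$ are present in the first run when $p$ is merged. There they form a pair $q$, of which $q'$ is a stretch, and $F$ prefers $p$ to $q$. This would be a reversal. ■

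**Lemma 16** *$F$ satisfies extended richness.*

**Proof:** Let $X_1,\dots,X_n$ be compatible. If all are singletons, any extension works. Otherwise let $r$ be the largest value of $\ell$ on a pair contained in a single $X_i$.

For nonempty $A\subseteq X_i$ and $B\subseteq X_j$ with $i\ne j$, conditions 3 and 2 give $\ell(A,B,d)>r$ when $A$ and $B$ are far apart. There are finitely many such $A,B$, so one extension $d$ serves for all of them. On this input, $F$ merges only within the sets $X_i$ until each is a single cluster. ■

**Proof of Theorem 8:** If $F$ has the four properties, Lemmas 12, 13 and 14 show that it satisfies Definition 3 with $\ell=\ell_F$. Conversely, a linkage-based function is hierarchical, and Lemmas 15 and 16 give the other three properties. ■

## 7 Restrictions on the Linkage Function

Two further conventions on $\ell$ are adopted in [1]. We now account for both.

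### 7.1 Countable range

Theorem 8 remains true if $\ell$ must have countable range. The rounded function $\lceil\ell_F\rceil$ still satisfies Lemmas 12 and 13, and Lemma 14 does not involve $\ell$. If all distances are required to be rational, Section 6 applies unchanged with rational $t$, and $\ell_F$ itself has countable range.

### 7.2 Absence of ties

In [1], the minimizing pair is taken to be unique and $\ell$ to be one-to-one on isomorphism classes of pairs. On unrestricted inputs this cannot hold literally, since an equilateral triangle forces a tie. The properties on the other side of the equivalence meet a matching obstacle.

**Proposition 17** *In the unrestricted setting, no hierarchical, outer consistent clustering function satisfies extended richness.*

**Proof:** Suppose $F$ is such a function. Let $X=\{a,b,u,v\}$ with $d(a,b)=d(u,v)=1$, and make the other four distances large and distinct. This input is rigid. By extended richness and outer consistency, its 2-clustering is $\{\{a,b\},\{u,v\}\}$. As $F$ is hierarchical, we may assume that $F(X,d,3)=\{\{a,b\},\{u\},\{v\}\}$.

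Obtain $d'$ from $d$ by exchanging $a$ with $u$ and $b$ with $v$. By rigidity, $F(X,d',3)=\{\{u,v\},\{a\},\{b\}\}$. But $\max(d,d')$ is a stretch of $d$ for the first of these 3-clusterings and of $d'$ for the second. This contradicts outer consistency. ■

**Corollary 18 (Theorem 13 of [1], with all its conventions)** *In the unrestricted setting, Theorem 8 remains true if $\ell$ must have countable range, be one-to-one on isomorphism classes, and have a unique minimizer at every step.*

**Proof:** A function that is linkage-based in this sense satisfies Definition 3, so it has the four properties. By Proposition 17, both classes are therefore empty. ■

The substance of the characterization thus lies in the generic setting. The appendix shows that there ties must be allowed, and Lemma 14 shows that they must be broken as condition (b) requires.

## 8 Conclusions

A linkage function can be read directly from a clustering function by comparing its merges with the merge of two distant points. This reduces the characterization of Ackerman, Ben-David and Loker to the dichotomy of Lemma 9 and a few direct uses of the four properties. The same argument gives a version of the theorem that the standard algorithms satisfy, and identifies what their tie-breaking rules must do.

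## References

[1] M. Ackerman, S. Ben-David and D. Loker. Characterization of Linkage-based Clustering. COLT, 2010.

[2] M. Ackerman and S. Ben-David. A Characterization of Linkage-Based Hierarchical Clustering. Journal of Machine Learning Research 17(231):1–17, 2016.

[3] R. Bosagh Zadeh and S. Ben-David. A Uniqueness Theorem for Clustering. UAI, 2009.

[4] G. Carlsson and F. Mémoli. Characterization, Stability and Convergence of Hierarchical Clustering Methods. Journal of Machine Learning Research 11:1425–1470, 2010.

[5] J. Kleinberg. An Impossibility Theorem for Clustering. NIPS 15, 2002.

[6] D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran. Hierarchical Clustering Can Jointly Satisfy Richness, Consistency, and Scale Invariance. arXiv:2609.11173, 2026.

[7] P. A. Samuelson. A Note on the Pure Theory of Consumer's Behaviour. Economica 5, 1938.

[8] H. Wold. A Synthesis of Pure Demand Analysis, I–III. Skandinavisk Aktuarietidskrift 26–27, 1943–44.

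## Appendix: Ties cannot be eliminated on generic inputs

**Theorem 19** *In the generic setting there is a clustering function $F$ with the four properties such that every linkage function satisfying (a) for $F$ produces a tie between non-isomorphic pairs. This holds even if distances are required to be rational.*

**Proof:** For $i=1,2,3,4$, let $p_i=(\{a,b\},\{c\},d_i)$ with $d_i(a,b)=i$. Let the distances from $c$ to $a,b$ be $9,11$ for odd $i$ and $8,12$ for even $i$. All four pairs have average linkage $10$. Call a pair *special of type $i$* if it is isomorphic to a rescaling of $p_i$, and read types modulo 4.

Let $F$ run average linkage and choose among the minimizing pairs by these rules:

- a special pair beats a non-special one;
- type $i$ beats type $i+1$;
- of two non-special pairs, the one joined by the shortest edge wins.

Two tied special pairs whose types have the same parity would have the same between-cluster distances, which cannot happen within a generic input. So at most two minimizers are special, and if there are two, their types are consecutive. Hence exactly one minimizer beats all the others.

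The rules ignore names and scale, so $F$ is a clustering function. A stretch of $q$ with the same average linkage is $q$ itself, and no two pairs beat each other, so (b) holds. By Theorem 8, $F$ has the four properties.

Now place copies of $p_i$ and $p_{i+1}$ far apart, forming a generic six-point input. After merging the two shortest edges, $F$ prefers the copy of $p_i$ to the copy of $p_{i+1}$. Any linkage function $\ell$ satisfying (a) therefore has
$$\ell(p_1)\le\ell(p_2)\le\ell(p_3)\le\ell(p_4)\le\ell(p_1).$$
The four values are equal, so $\ell$ has a tie between non-isomorphic pairs on each of these inputs. ■
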